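# Tight Ratios for Center and Supplier Clustering with Stochastic Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic pairwise constraints bound the expected number of pairs, from given sets, that a random clustering may separate. The known framework for them violates the constraints by a factor 2, and has ratios 3, 5 and 5 for $k$-center, $k$-supplier and matroid-supplier. Without the constraints the optimal ratios are 2, 3 and 3. We determine which of these losses are necessary when any constant violation is allowed. For $k$-supplier the loss can be avoided: we obtain the optimal ratio 3, with violation 3. For the other two problems it cannot. The ratio 3 for $k$-center and the ratio 5 for matroid-supplier are optimal for every constant violation, the former already when each constraint concerns a single pair. Finally, for single-pair constraints a violation of $O(\log n)$ recovers all the unconstrained ratios.

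## 1 Introduction

In clustering with a radius objective, we open a few locations and assign every point to a nearby one. Brubach, Chakrabarti, Dickerson, Srinivasan and Tsepenekas (2021) added *stochastic pairwise constraints* to this task. The assignment may be random, and it should rarely separate prescribed pairs of points.

Their paper contains two lists of ratios. For must-link constraints, which forbid separation altogether, it matches the optimal unconstrained ratios: 2 for $k$-center and 3 for $k$-supplier. For stochastic constraints it opens locations without looking at the constraints, and obtains 3 and 5. We ask whether this gap is inherent, or whether a better choice of locations closes it.

### 1.1 Formal Problem Definitions

The input has $n$ points $\mathcal C$ and locations $\mathcal F$ in a metric $d$, and a family $\mathcal L\subseteq 2^{\mathcal F}$ of allowed sets. A solution is one set $S\in\mathcal L$ together with a random assignment $\phi:\mathcal C\to S$. Its *radius* is the least $\tau$ such that $d(j,\phi(j))\le\tau$ for all $j$ with probability 1.

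- **Stochastic pairwise constraints (SPC).** We are given a family $\mathcal P$ of sets of pairs of points, with values $\psi_P\in[0,1]$. A solution has *violation* $\beta$ if
$$\sum_{\{j,j'\}\in P}\Pr[\phi(j)\ne\phi(j')]\le\beta\,\psi_P|P|\qquad\forall P\in\mathcal P.$$
- **Probabilistic bounded separation (PBS).** This is the case where every $P$ consists of one pair.

In **$k$-supplier**, $\mathcal L$ consists of the sets of size at most $k$. In **knapsack-supplier** it consists of the sets within a weight budget, and in **matroid-supplier** of the independent sets of a matroid. The **center** versions have $\mathcal C=\mathcal F$.

Let $\tau^*$ be the least radius of a solution with violation 1. An *$(\alpha,\beta)$-approximation* computes in polynomial time an efficiently sampleable solution with radius at most $\alpha\tau^*$ and violation $\beta$.

### 1.2 Motivation

PBS constraints model individual fairness, while larger sets $P$ model communities and unreliable labelers. In these applications $\psi_P$ is usually an estimate, whereas the radius is a hard service guarantee. It is therefore natural to ask for the best radius when a constant factor in $\psi_P$ is tolerated.

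### 1.3 Our Contribution

The table lists the ratios at constant violation. We know of no improvement on the middle column since 2021, and of no earlier lower bound in this regime beyond the unconstrained one.

| Problem | No constraints | SPC (Brubach et al. 2021) | SPC (this paper) |
|---|---|---|---|
| $k$-supplier | 3 | 5 | **3, optimal** |
| matroid-supplier | 3 | 5 | **5 is optimal** |
| $k$-center | 2 | 3 | **3 is optimal** |

Section 2 contains our main algorithm.

**Theorem 1.** *There is a $(3,3)$-approximation for $k$-supplier-SPC. More generally, for every $\beta\in[2,3]$ there is a $(5,\beta)$-approximation with $\Pr[d(j,\phi(j))\le3\tau^*]\ge\beta/3$ for all $j$.*

The ratio 3 is optimal unless P = NP (Hochbaum and Shmoys 1986). The case $\beta=2$ keeps the earlier guarantee and also serves each point within $3\tau^*$ with probability at least $2/3$.

Section 3 shows that the other two ratios cannot be improved.

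**Theorem 2.** *For all constants $\alpha<5$ and $\beta\ge1$, matroid-supplier-SPC has no $(\alpha,\beta)$-approximation unless NP = RP, even for partition matroids.*

**Theorem 3.** *For all constants $\alpha<3$ and $\beta\ge1$, it is NP-hard to $(\alpha,\beta)$-approximate $k$-center-PBS.*

Thus stochastic constraints erase the usual difference between $k$-center and $k$-supplier, and create one between uniform and partition matroids. Section 4 shows that Theorem 3 does not extend to a sufficiently large logarithmic violation.

**Theorem 4.** *Under PBS constraints, $k$-center has a $(2,O(\log n))$-approximation. The other five center and supplier problems have $(3,O(\log n))$-approximations.*

We do not determine whether violation 2 suffices for radius $3\tau^*$ in Theorem 1. The knapsack problems and matroid-center also remain open at constant violation.

### 1.4 Further Related Work

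The two-step method used by Brubach et al. (2021) comes from fair clustering (Chierichetti et al. 2017; Bercea et al. 2019). Brubach et al. (2020) studied $k$-center with separation bounds proportional to distance. Krauthgamer and Roughgarden (2011) used the rounding of Section 1.5 for separating decompositions, where the number of clusters is unbounded.

Edge covers were applied to Euclidean $k$-supplier by Nagarajan, Schieber and Shachnai (2020), and combined with an LP by Lee, Nagarajan and Wang (2021). There, geometry ensures that a location is near at most two representative points. We work in general metrics and choose the representatives by local search on the LP solution. Following a greedy phase with a matching is a set cover technique of Goldschmidt, Hochbaum and Yu (1993).

Hardness of ratio 3 is known for $k$-center under other side conditions, such as capacities (Cygan, Hajiaghayi and Khuller 2012) and quotas on the centers (Thejaswi 2026).

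### 1.5 An LP-Rounding Subroutine

For a vector $y$ on $\mathcal F$, write $y(A)=\sum_{i\in A}y_i$. For probability vectors $u,v$, let $\Delta(u,v)=\sum_i(u_i-v_i)_+$ be their total variation distance.

**Theorem 5** (Kleinberg and Tardos 2002). *Given probability vectors $x_j=(x_{ij})_{i\in\mathcal F}$, one can sample in expected polynomial time a map $\chi$ with $\Pr[\chi(j)=i]=x_{ij}$ and $\Pr[\chi(j)\ne\chi(j')]\le2\Delta(x_j,x_{j'})$.*

We will apply it after discounting some locations.

**Lemma 6.** *Let $\lambda\in[0,1]^{\mathcal F}$, and suppose $m_j=\sum_i\lambda_ix_{ij}\ge m>0$ for all $j$. One can efficiently sample $\chi$ with $\Pr[\chi(j)=i]=\lambda_ix_{ij}/m_j$ and $\Pr[\chi(j)\ne\chi(j')]\le2\Delta(x_j,x_{j'})/m$.*

*Proof.* Apply Theorem 5 to the normalized vectors. If $m_j\ge m_{j'}$, their distance is
$$\sum_i\lambda_i\Big(\frac{x_{ij}}{m_j}-\frac{x_{ij'}}{m_{j'}}\Big)_+\le\sum_i\frac{(x_{ij}-x_{ij'})_+}{m_j}\le\frac{\Delta(x_j,x_{j'})}{m}.\qquad\square$$

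## 2 An Optimal Ratio for $k$-supplier-SPC

For a radius $\tau$, let $N(j)=\{i\in\mathcal F:d(i,j)\le\tau\}$ and $N(J)=\bigcup_{j\in J}N(j)$. The following system is an LP, after adding variables for $\Delta$:

$$x_j\text{ is a probability vector supported on }N(j)\qquad\forall j\in\mathcal C,\tag{1}$$
$$\sum_{\{j,j'\}\in P}\Delta(x_j,x_{j'})\le\psi_P|P|\qquad\forall P\in\mathcal P,\tag{2}$$
$$x_{ij}\le y_i\quad\forall i,j,\qquad y(\mathcal F)\le k.\tag{3}$$

It is feasible for $\tau=\tau^*$. Indeed, let $y$ indicate the optimal set and let $x_j$ be the distribution of the optimal $\phi(j)$. Then $\Delta(x_j,x_{j'})\le\Pr[\phi(j)\ne\phi(j')]$.

By Lemma 6, it is enough that a constant fraction of each $x_j$ lies within $2\tau$ of $S$. We therefore look for a set $J$ of *leaders* such that $N(J)$ carries most of each $x_j$, and we open a location near every leader. There may be more than $k$ leaders, so they will have to share locations. The *private set* of a leader $j$ is $N(j)\setminus N(J\setminus\{j\})$.

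**Algorithm 1: Approximating $k$-supplier-SPC**

1. Find the least point–location distance $\tau$ for which (1)–(3) has a solution $(x,y)$.
2. Set $J=\emptyset$ and $p=\frac13\cdot\frac{2k}{2k+1}$. While possible, either insert into $J$ a point $j$ with $y(N(j)\setminus N(J))>1/3$, or delete a leader whose private set has $y$-mass below $p$.
3. Set $S=\emptyset$ and $J'=J$. While some location lies in $N(j)$ for at least three $j\in J'$, open it and remove all such $j$ from $J'$.
4. Join $j,j'\in J'$ if $N(j)\cap N(j')\ne\emptyset$, and compute a maximum matching. Open a common location for each matched pair, and a location of $N(j)$ for each unmatched $j$.
5. Sample $\chi$ by Lemma 6, with $\lambda_i=1$ on $N(J)$ and $\lambda_i=6/\beta-2$ elsewhere. Let $\phi(j)$ be the location of $S$ nearest to $\chi(j)$, with a fixed rule for ties.

**Lemma 7.** *Step 2 ends after $O(k^2)$ moves. At its end, $x_j(N(J))\ge2/3$ for all $j\in\mathcal C$.*

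*Proof.* The potential $y(N(J))-p|J|$ starts at 0 and never exceeds $k$. A deletion raises it, and an insertion raises it by more than $1/3-p=1/(6k+3)$. So there are $O(k^2)$ insertions, and at most as many deletions. At the end,
$$1-x_j(N(J))\le y(N(j)\setminus N(J))\le1/3.\qquad\square$$

**Lemma 8.** *Steps 3 and 4 open at most $k$ locations.*

*Proof.* Put $w=y/(3p)$. Then $w(\mathcal F)\le k+1/2$, every $N(j)$ has $w$-mass at least 1, and every private set has $w$-mass at least $1/3$. Since $|S|$ is an integer, it suffices to prove $|S|\le w(N(J))$.

An iteration of Step 3 opens one location and removes at least three private sets from $N(J')$. Hence it lowers $w(N(J'))$ by at least 1. It remains to show that Step 4 opens at most $w(N(J'))$ locations, for the final $J'$.

Let $\nu$ be the size of the matching. By the Tutte–Berge formula there is $T\subseteq J'$ with $\nu=|T|+\sum_K\lfloor|K|/2\rfloor$, where $K$ ranges over the components left after deleting $T$. So Step 4 opens at most
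$$|J'|-\nu=\sum_K\lceil|K|/2\rceil$$
locations. The sets $N(K)$ are pairwise disjoint, so it suffices to show $w(N(K))\ge\lceil|K|/2\rceil$.

This is clear when $|K|=1$. In general, after Step 3 each location is near at most two leaders of $K$, and a private location is near only one. Therefore
$$2\,w(N(K))\ge\sum_{j\in K}\Big(w(N(j))+w(\text{private set of }j)\Big)\ge\tfrac43|K|.$$
Finally, $\frac23|K|\ge\lceil|K|/2\rceil$ for every $|K|\ge2$. $\square$

*Proof of Theorem 1.* We have $\tau\le\tau^*$, and $|S|\le k$ by Lemma 8. Write $\lambda=6/\beta-2\in[0,1]$ and $c_j=x_j(N(J))\ge2/3$. In Lemma 6,
$$m_j=c_j+\lambda(1-c_j)\ge\frac{2+\lambda}3=\frac2\beta.$$
Since $\phi(j)$ depends only on $\chi(j)$, we get $\Pr[\phi(j)\ne\phi(j')]\le\beta\Delta(x_j,x_{j'})$. By (2), the violation is $\beta$.

The set $S$ meets $N(j)$ for every leader $j$, so all of $N(J)$ is within $2\tau$ of $S$. If $\chi(j)\in N(J)$, then $d(j,\phi(j))\le3\tau$. This event has probability $c_j/(c_j+\lambda(1-c_j))$, which is nondecreasing in $c_j$ and hence at least $\beta/3$.

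In any case, $\chi(j)$ is within $2\tau$ of a location in the nonempty set $N(j)\cap N(J)$. It is thus within $4\tau$ of $S$, and $d(j,\phi(j))\le5\tau$. $\square$

## 3 Lower Bounds for Every Constant Violation

For each constant $\beta\ge1$ we construct instances of two kinds. A yes-instance has a solution with radius 1 and violation 1. A no-instance has no solution with violation $\beta$ and radius below 5 (Section 3.1) or below 3 (Section 3.2).

An $(\alpha,\beta/2)$-approximation with $\alpha$ below that threshold distinguishes the two kinds. Take its set $S$, check that $S\in\mathcal L$, and test (1)–(2) with locations $S$, radius $\alpha$ and values $\beta\psi_P/2$. The test succeeds on a yes-instance, and by Theorem 5 it fails on a no-instance. Since $\beta$ is arbitrary, this suffices.

Each reduction combines two NP-hard gap problems. We produce both from the same SAT instance, so they are both yes or both no.

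### 3.1 The Ratio 5 for matroid-supplier-SPC

We use the following results.

- (Feige 1998) There is $\gamma\in(0,1)$ for which the following is NP-hard. Given a 3CNF formula with $m$ clauses in which every variable occurs five times, distinguish whether it is satisfiable or every assignment falsifies at least $\gamma m$ clauses.
- (Guruswami and Lee 2015) For all $r\ge2$ and $\varepsilon>0$ the following is NP-hard. Given an $r^2$-uniform hypergraph $(V,E)$, distinguish whether some $r$-coloring uses every color at least $r-1$ times in every hyperedge, or every set of at least $\varepsilon|V|$ vertices contains a hyperedge.

*Proof of Theorem 2.* Fix an integer $r>2\beta$, and set $\eta=\gamma^{2r}/4$ and $\varepsilon=\eta/r$. Take a formula and a hypergraph as above.

**A sparse family of tuples.** A *tuple* $t$ lists a clause $t_{a,\sigma}$ for each $(a,\sigma)\in[r]\times[2]$. Two tuples $t,t'$ *conflict* if there is an $a$ such that $t_{a,\sigma}$ and $t'_{a,\sigma}$ share a variable for both $\sigma=1,2$. A *box* is a product of $2r$ sets of clauses, each of size at least $\gamma m$. We need a family $\mathcal T$ with no conflict between distinct members, such that every box contains at least an $\eta$ fraction of $\mathcal T$.

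Sample $M=\lceil24r\gamma^{-2r}\rceil m$ tuples independently and uniformly. By the Chernoff bound, a given box receives fewer than $2\eta M$ of them with probability at most $e^{-3rm}$. There are at most $2^{2rm}$ boxes. Moreover, the expected number of conflicting pairs is at most $M^2r(15/m)^2=O(1)$. Delete all samples involved in conflicts. With probability $1-o(1)$, every box keeps at least $\eta M$ samples, as required.

**The instance.** We build a bipartite graph.

- For each $(v,a,\sigma)\in V\times[r]\times[2]$ there is a separate copy of all the literals. These are locations.
- For each $(v,t,a)\in V\times\mathcal T\times[r]$ there is a location $b(v,t,a)$, and there are two points $j(v,t,a,1)$ and $j(v,t,a,2)$, called *twins*.
- The point $j(v,t,a,\sigma)$ is adjacent to $b(v,t,a)$ and to the literals of clause $t_{a,\sigma}$ in copy $(v,a,\sigma)$.

The metric is the graph distance truncated at 5. The partition matroid allows one literal per variable in each copy, and $r-1$ of the $r$ locations $b(v,t,\cdot)$ for each $(v,t)$. For each $e\in E$, $t\in\mathcal T$ and $a\in[r]$, the set $P(e,t,a)$ consists of the twin pairs of $(v,t,a)$ with $v\in e$. Its value is $\psi=2/r$.

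**Yes case.** Open the true literals of a satisfying assignment in every copy. Open $b(v,t,a)$ unless $v$ has color $a$. Assign twins to their location $b$ if it is open, and to adjacent true literals otherwise. A color occurs at most $r^2-(r-1)^2<2r$ times in a hyperedge, so every constraint holds.

**No case.** A radius below 5 is at most 3, by parity. We claim that a location within distance 3 of both twins of $(v,t,a)$ is adjacent to one of them. If not, it is adjacent to some $j(v,t',a,1)$ and some $j(v,t'',a,2)$ with $t',t''\ne t$. Here $t'_{a,1}$ shares a literal with $t_{a,1}$, and $t''_{a,2}$ shares one with $t_{a,2}$. Only the locations $b$ have neighbors with both values of $\sigma$. Hence $t'=t''$, and this tuple conflicts with $t$, a contradiction.

Let $S$ be independent. In each copy, at least $\gamma m$ clauses have no open literal. Call $(v,t)$ *blocked* if none of the $2r$ points $j(v,t,\cdot,\cdot)$ is adjacent to an open literal. By the box property, each $v$ is blocked with at least an $\eta$ fraction of the tuples. So some $t$ is blocked with at least $\eta|V|$ vertices.

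For each such vertex $v$, some $b(v,t,a)$ is closed. One value of $a$ occurs for at least $\varepsilon|V|$ of these vertices, and they contain a hyperedge $e$. By the claim, every assignment of radius at most 3 separates all pairs of $P(e,t,a)$. The violation is at least $r/2>\beta$.

The reduction is randomized, so an approximation algorithm would give NP $\subseteq$ BPP, and hence NP = RP. $\square$

### 3.2 The Ratio 3 for $k$-center-PBS

Here every location is also a point and must itself be served. A set of at most $k$ centers within distance 1 of all points would give radius 2 and violation 2 immediately. The instance must therefore hide a dominating set, using the same centers that satisfy the constraints. We arrange this with a product of two gap problems, both proved hard in Appendix A.

**Lemma 9.** *For all integers $q\ge2$ and $1/\varepsilon\ge2$, given a hypergraph $(V,E)$ with hyperedges of size at most $q+1$, it is NP-hard to distinguish these cases.*

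- *Yes: some map $V\to\mathbb Z_q\cup\{*\}$ uses at most $\varepsilon|V|$ stars, and gives every hyperedge a star or all $q$ colors.*
- *No: every set of at least $\varepsilon|V|$ vertices contains a hyperedge.*

**Lemma 10.** *There is $\kappa\in(0,1)$ with the following property. Given a graph with node set $G$, possibly with loops, in which every neighborhood $\Gamma(g)$ has size 30, it is NP-hard to distinguish these cases.*

- *Yes: some 30-coloring of $G$ uses all colors in every $\Gamma(g)$.*
- *No: every $Z$ with $\Gamma(Z)=G$ has $|Z|\ge(1+\kappa)|G|/30$.*

*Proof of Theorem 3.* Let $L=\lceil2\beta\rceil$. Fix a 4-regular graph $R$ of girth greater than $4L+1$ (Erdős and Sachs 1963). Let $r$ be its number of vertices, and put $\delta=1/(2r)$. Choose $q=30s$ and then $\varepsilon$ so that
$$\frac1q\le\frac{\delta\kappa}{60},\qquad(2q+3)\,\varepsilon\le\frac{\delta\kappa}{60}.\tag{4}$$
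Take $(V,E)$ and $G$ from the lemmas. For each $e\in E$, fix a map $h_e:e\to V(R)$ that takes every value at least $\lfloor|e|/r\rfloor$ times.

**The instance.** We build a graph with three types of points.

- The *sites* are $\Lambda=V\times G\times[s]$. Sites $(v,g,\sigma)$ and $(v,g',\sigma')$ are adjacent if $g'\in\Gamma(g)$.
- For each $(e,g,\sigma)\in E\times G\times[s]$ there is a *region*, which is a copy of $V(R)$. For $v\in e$, the site $(v,g,\sigma)$ is adjacent to the whole region except the copy of $h_e(v)$.
- For each $\rho\in V(R)$ there is one *hub*. It is adjacent to every copy of every $\rho'$ with $d_R(\rho,\rho')<L$.

The metric is the graph distance truncated at 3. The edges of $R$ are not edges of this graph. Instead, in each region they are the PBS pairs, with $\psi=1/L$.

Set $k=\lfloor(1/q+\varepsilon)|\Lambda|\rfloor+r$. We may assume that the instance is large, so $k\le(1/q+2\varepsilon)|\Lambda|$. By (4) we have $q\ge4r$, so the number of sites adjacent to a region point is at most
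$$(q+1)(1-1/r)+1\le(1-\delta)q.\tag{5}$$

**Yes case.** Color $(g,\sigma)$ by the pair (color of $g$, $\sigma$), and identify these $q$ pairs with $\mathbb Z_q$. Open all hubs. Open the site $(v,g,\sigma)$ if $v$ has a star or has the color of $(g,\sigma)$. The color classes of $G$ have equal size, since each meets every neighborhood exactly once. Thus at most $k$ points are open.

Every site is open or adjacent to an open site, because $\Gamma(g)$ contains all colors. For each region $(e,g,\sigma)$, some site $(v,g,\sigma)$ with $v\in e$ is open. Draw $\theta$ uniformly from $\{0,\dots,L-1\}$. Assign the region points within $R$-distance $\theta$ of $h_e(v)$ to the hub of $h_e(v)$, and the others to this site. The radius is 1, and each pair is separated for at most one value of $\theta$.

**No case.** Let $|S|\le k$, and *mark* the sites within distance 1 of $S$. We first show that at least $\varepsilon|\Lambda|$ sites are unmarked.

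Write the number of sites in $S$ as $t|\Lambda|/q$. Let $Z_v$ be the set of $g$ such that some $(v,g,\sigma)$ is in $S$. The average of $|Z_v|$ over $v$ is at most $t|G|/30$. Let $u$ be the average of $|G\setminus\Gamma(Z_v)|/|G|$.

Since $|\Gamma(Z_v)|\le30|Z_v|$, we have $u\ge1-t$. Adding to $Z_v$ one neighbor of each node outside $\Gamma(Z_v)$ gives a set whose neighborhood is $G$. Lemma 10 therefore yields $u\ge(1+\kappa-t)/30$. Averaging the two bounds, with weight $30\delta/29$ on the second, gives
$$u\ge(1-\delta)(1-t)+\delta\kappa/29.$$

Consider the $u|\Lambda|$ sites $(v,g,\sigma)$ with $g\notin\Gamma(Z_v)$. Such a site is marked only if it lies in $S$ or is adjacent to a region point of $S$. There are at most $(1-t+2q\varepsilon)|\Lambda|/q$ region points in $S$. By (5) and (4), the fraction of unmarked sites is at least
$$u-\Big(\frac1q+2\varepsilon\Big)-(1-\delta)(1-t+2q\varepsilon)\ \ge\ \frac{\delta\kappa}{29}-\frac1q-(2q+2)\varepsilon\ \ge\ \varepsilon.$$

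So for some $(g,\sigma)$, at least $\varepsilon|V|$ sites $(v,g,\sigma)$ are unmarked. Their vertices $v$ contain a hyperedge $e$, and the region $(e,g,\sigma)$ is then adjacent to no marked site.

A path of length 1 or 2 from $S$ into this region must enter it from a hub. Hence a center within distance 2 of the region is either the hub of some $\rho$ or a copy of some $\rho$. In both cases it can serve only region points within $R$-distance $2L$ of $\rho$. By the girth bound, these points induce a forest in $R$.

It follows that in every assignment of radius at most 2, the unseparated pairs of the region form a forest. More than $r$ of its $2r$ pairs are thus always separated. Some pair is then separated with probability greater than $1/2\ge\beta/L$. $\square$

**Observation 11.** In the yes case every open point can be assigned to itself. So the ratio 3 that Brubach et al. (2021) obtain under this additional *centroid constraint* is also optimal.

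## 4 Improved Ratios for PBS with Logarithmic Violation

PBS constraints define a second distance on the points, which lets us combine solutions that are only locally good. Let $\bar\psi$ be the shortest-path pseudometric of the constraint graph with edge lengths $\psi$, truncated at 1. Let $\mathcal X$ be the polytope (1)–(2). Every $x\in\mathcal X$ satisfies $\Delta(x_j,x_{j'})\le\bar\psi(j,j')$.

By Bartal (1996), one can efficiently sample a partition of $\mathcal C$ into parts of $\bar\psi$-diameter at most $1/2$ that separates any $j,j'$ with probability $O(\log n)\,\bar\psi(j,j')$.

We run the following algorithm with the least point–location distance $\tau$ for which $\mathcal X\ne\emptyset$ and Step 2 finds a set in $\mathcal L$.

**Algorithm 2: Approximating PBS problems**

1. Set $U=\emptyset$. While some $j$ has $\max_{x\in\mathcal X}x_j(U)<1$, select $j$, put $A_j=N(j)\setminus U$, and add $A_j$ to $U$.
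2. For $k$-center, open the selected points. Otherwise, open an allowed set with one location from each $A_j$, using cheapest locations for a knapsack and matroid intersection for a matroid.
3. Sample the partition. In each part, fix a point $j_0$ and some $x\in\mathcal X$ with $x_{j_0}(U)=1$. Apply Lemma 6 to $x$ on this part, with $\lambda$ the indicator of $U$.
4. Let $\phi(j)$ be the open location nearest to $\chi(j)$, with a fixed rule for ties.

*Proof of Theorem 4.* For $\tau=\tau^*$, the marginals of an optimal solution lie in $\mathcal X$. So whenever $j$ is selected, $A_j$ contains a location that this solution opens. The sets $A_j$ are disjoint, and hence Step 2 succeeds. The radius actually used therefore satisfies $\tau\le\tau^*$.

Every location of $U$ is within $\tau$ of an open one for $k$-center, and within $2\tau$ otherwise. Since $\chi(j)\in N(j)\cap U$, the radius is at most $2\tau$ or $3\tau$ respectively.

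In the part of $j_0$ we have $x_j(U)\ge1-\bar\psi(j,j_0)\ge1/2$, so Lemma 6 applies with $m=1/2$. A pair is thus separated with probability at most $(O(\log n)+4)\,\bar\psi(j,j')$. $\square$

## References

- Bansal, N.; Khot, S. 2010. Inapproximability of hypergraph vertex cover and applications to scheduling problems. *ICALP*.
- Bartal, Y. 1996. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*.
- Bercea, I. O.; et al. 2019. On the cost of essentially fair clusterings. *APPROX*.
- Brubach, B.; Chakrabarti, D.; Dickerson, J. P.; Khuller, S.; Srinivasan, A.; Tsepenekas, L. 2020. A pairwise fair and community-preserving approach to $k$-center clustering. *ICML*.
- Brubach, B.; Chakrabarti, D.; Dickerson, J. P.; Srinivasan, A.; Tsepenekas, L. 2021. Fairness, semi-supervised learning, and more: A general framework for clustering with stochastic pairwise constraints. *AAAI*; arXiv:2103.02013.
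- Chierichetti, F.; Kumar, R.; Lattanzi, S.; Vassilvitskii, S. 2017. Fair clustering through fairlets. *NeurIPS*.
- Cygan, M.; Hajiaghayi, M.; Khuller, S. 2012. LP rounding for $k$-centers with non-uniform hard capacities. *FOCS*.
- Dinur, I.; Guruswami, V.; Khot, S.; Regev, O. 2005. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*
- Erdős, P.; Sachs, H. 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*.
- Feige, U. 1998. A threshold of $\ln n$ for approximating set cover. *J. ACM*.
- Feige, U.; Halldórsson, M. M.; Kortsarz, G.; Srinivasan, A. 2002. Approximating the domatic number. *SIAM J. Comput.*
- Goldschmidt, O.; Hochbaum, D. S.; Yu, G. 1993. A modified greedy heuristic for the set covering problem with improved worst case bound. *Inf. Process. Lett.*
- Guruswami, V.; Lee, E. 2015. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *SODA*.
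- Hochbaum, D. S.; Shmoys, D. B. 1986. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*.
- Kleinberg, J.; Tardos, É. 2002. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*.
- Krauthgamer, R.; Roughgarden, T. 2011. Metric clustering via consistent labeling. *Theory of Computing*.
- Lee, E.; Nagarajan, V.; Wang, L. 2021. On some variants of Euclidean $k$-supplier. arXiv:2112.01700.
- Nagarajan, V.; Schieber, B.; Shachnai, H. 2020. The Euclidean $k$-supplier problem. *Math. Oper. Res.*
- Sachdeva, S.; Saket, R. 2013. Optimal inapproximability for scheduling problems via structural hardness for hypergraph vertex cover. *CCC*.
- Talagrand, M. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*.
- Thejaswi, S. 2026. On the hardness of approximation of the fair $k$-center problem. arXiv:2602.16688.

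## Appendix A: Omitted Details

### Proof of Lemma 9

This lemma is a form of the structured vertex cover hardness of Sachdeva and Saket (2013), which followed a conditional result of Bansal and Khot (2010). We claim no novelty for it, and prove the exact form that we need. The decoding follows Dinur et al. (2005), and the induction is in the style of Talagrand (1995).

Give $\Sigma=\mathbb Z_q\cup\{*\}$ the measure with mass $\varepsilon$ on $*$ and $(1-\varepsilon)/q$ on each color. Write $\mu$ for its products.

**A concentration bound.** For nonempty $\mathcal A\subseteq\Sigma^D$ and $a\in\mathbb Z_q^D$, let
$$f(a)=\min_{b\in\mathcal A}\big|\{l\in D:b_l\notin\{*,a_l\}\}\big|.$$
We claim that for uniform $a$,
$$\mathbb E\big[(1-\varepsilon)^{-f(a)}\big]\le1/\mu(\mathcal A).\tag{6}$$

Use induction on $|D|$, the empty case being trivial. For $c\in\Sigma$, let $m_c$ be the measure of the slice of $\mathcal A$ with last symbol $c$. Put $h=\max\{m_*,(1-\varepsilon)\max_{c\in\Sigma}m_c\}$. For a color $c$, write $\max\{m_c,h\}=h(1+u_c)$, so that $1\le1+u_c\le1/(1-\varepsilon)$.

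If $a$ ends in $c$, we may use the slice of $c$ or of $*$ at no cost, or the largest slice at cost 1. By induction, the conditional expectation is at most
$$\frac1{h(1+u_c)}\le\frac{1-(1-\varepsilon)u_c}{h}.$$
Let $\bar u$ be the average of the $u_c$. The left side of (6) is at most $(1-(1-\varepsilon)\bar u)/h$, while $\mu(\mathcal A)\le h(1+(1-\varepsilon)\bar u)$. The product of these bounds is at most 1, which proves (6).

**Layered Label Cover.** An instance has variables $v$ arranged in layers, with label sets $D_v$. Its constraints are maps $\pi:D_v\to D_w$ from earlier to later layers. Dinur et al. (2005) prove the following for every constant number of layers and every $\zeta>0$, with label sets of constant size. It is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\zeta$ fraction of the constraints between any two layers.

Their instances are also *weakly dense*: given subsets of density at least $\xi$ in $\lceil2/\xi\rceil$ layers, two of the subsets induce at least a $\xi^2/4$ fraction of the constraints between their layers.

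**The reduction.** Replace each variable $v$ by the cloud $\Sigma^{D_v}$. Spread total weight 1 equally over the layers, equally over the variables of a layer, and by $\mu$ within a cloud.

For a constraint $\pi$ from $v$ to $w$, take strings $b^0,\dots,b^{q-1}$ in the cloud of $v$ and $b'$ in the cloud of $w$. They form a hyperedge if, for every $l\in D_v$, the symbols $b^0_l,\dots,b^{q-1}_l,b'_{\pi(l)}$ include a star or all colors.

The weights have a polynomial common denominator. We can remove them by replicating vertices, and replacing each hyperedge by all choices of copies. It therefore suffices to argue with weights.

In the yes case, map each string to its symbol at the label of its variable. This map has the required properties.

Conversely, suppose that a set $I$ of weight at least $\varepsilon$ contains no hyperedge. Call a variable *good* if $I$ has measure at least $\varepsilon/2$ in its cloud. In at least an $\varepsilon/4$ fraction of the layers, at least an $\varepsilon/4$ fraction of the variables are good. With enough layers, weak density gives two layers in which at least an $\varepsilon^2/64$ fraction of the constraints join good variables.

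Choose $T$ with $(1-\varepsilon)^T\cdot2/\varepsilon<1/q$. Let $v$ be good in the earlier layer, and apply (6) to the part of $I$ in its cloud. By Markov's inequality and a union bound, some $a$ has $f(a+c\mathbf 1)\le T$ for all $c\in\mathbb Z_q$. This gives strings $b^0,\dots,b^{q-1}\in I$ and a set $B_v$ of at most $qT$ labels, such that at every label outside $B_v$ these strings include a star or all colors.

Now let $w$ be good in the later layer, and consider the sets $\pi(B_v)$ over its constraints from these good variables $v$. No string of $I$ in the cloud of $w$ is all stars on one of these sets, since it would complete a hyperedge. In particular, the sets are nonempty. If $K$ of them are pairwise disjoint, then $\varepsilon/2\le(1-\varepsilon^{qT})^K$, so $K\le K_0(q,\varepsilon)$. The union $B_w$ of a maximal disjoint subfamily thus has size at most $qTK_0$ and meets all of them.

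Label each good variable of the two layers at random from its set $B$, when that set is nonempty. In expectation this satisfies at least an $\varepsilon^2/(64q^2T^2K_0)$ fraction of the constraints between the layers. For small enough $\zeta$, this is impossible in the no case. $\square$

### Proof of Lemma 10

Feige et al. (2002) show that the following is NP-hard for some $\gamma\in(0,1)$. Given a 5-regular graph $H$, distinguish whether it is 3-colorable or every 3-coloring leaves at least a $\gamma$ fraction of its edges monochromatic. Set $\kappa=\gamma/7$.

**A system of triples.** Greedily split $E(H)$ into nine matchings, and add an empty tenth one. Let $W=V(H)\cup E(H)$, so that $|W|=\frac75|E(H)|$, and let $X=W\times\mathbb Z_3$. Each matching defines a partition of $X$ into triples:

- an edge $e=uv$ of the matching gives the triples $\{(u,a),(v,a),(e,a)\}$ for $a\in\mathbb Z_3$;
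- every remaining $w\in W$ gives the triple $\{w\}\times\mathbb Z_3$.

Let $\mathcal B$ be the disjoint union of these ten partitions.

In the yes case, take a proper coloring $\ell:V(H)\to\mathbb Z_3$, and extend it by giving each edge the color missing from its ends. Coloring $(w,a)$ by $a-\ell(w)$ gives every triple three distinct colors.

In the no case, let $Y\subseteq X$ meet every triple. By the tenth partition, $Y$ meets every $\{w\}\times\mathbb Z_3$. Color $w$ by some $a$ with $(w,a)\in Y$. The choice is unique for all but at most $|Y|-|W|$ elements $w$. If it is unique for $u$, $v$ and $e=uv$, these get distinct colors, since $Y$ meets all three triples of $e$. Hence $5(|Y|-|W|)\ge\gamma|E(H)|$, that is, $|Y|\ge(1+\kappa)|W|$.

**The graph.** Let $G=X\times\mathcal B$, so that $|G|=30|W|^2$. Join $(x,B)$ and $(x',B')$ when $x'\in B$ and $x\in B'$. This relation is symmetric, and each node has $3\cdot10$ neighbors.

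In the yes case, color $(x,B)$ by the color of $x$ together with the index of the partition containing $B$. Every neighborhood then has all 30 colors.

In the no case, let $\Gamma(Z)=G$. For each $x\in X$, the set $\{x':(x',B')\in Z,\ x\in B'\}$ meets every triple, so it has at least $(1+\kappa)|W|$ elements. Summing over $x$ gives $3|Z|\ge3|W|\cdot(1+\kappa)|W|$. Hence $|Z|\ge(1+\kappa)|G|/30$. $\square$
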